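\documentclass{article}

\usepackage[a4paper]{geometry}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{enumerate}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem*{specialAssumption}{Assumption}
\numberwithin{equation}{section}

\def \R{\mathbb{R}}
\def \E{\mathbb{E}}
\def \F{\mathbb{F}}
\def \P{\mathbb{P}}
\def \Bc{\mathcal{B}}
\def \Cc{\mathcal{C}}
\def \Fc{\mathcal{F}}
\def \Gc{\mathcal{G}}
\def \Lc{\mathcal{L}}
\def \Pc{\mathcal{P}}
\def \Rc{\mathcal{R}}
\def \Tc{\mathcal{T}}
\def \Wc{\mathcal{W}}
\def \eps{\varepsilon}
\def \uv{\underline{v}}
\DeclareMathOperator{\Div}{div}
\newcommand{\Step}[1]{\par\vspace{2mm}\noindent\textsc{Step} #1.}

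\title{Mean field optimal stopping with rough payoff:\\ regularity in the measure variable under uniform ellipticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the finite-horizon optimal stopping of an uncontrolled McKean-Vlasov diffusion and the extended value function $\tilde V(t,x,\mu)$ of Cosso and Perelli. In the variable $x$, this function can be as irregular as the payoff $g(x)$. We ask whether the irregularity passes to the variable $\mu$. We show that it does not, provided that the coefficients are bounded and Lipschitz, the diffusion is uniformly elliptic, and the running reward is locally Lipschitz in $\mu$. For all Borel rewards of quadratic growth, $\tilde V$ has, on bounded sets, the modulus of continuity $r\log(1/r)$ in the $2$-Wasserstein distance, with a constant that depends on $g$ only through its size. This modulus is optimal in dimension $d\geq2$, and the logarithm disappears under a mixed Lipschitz condition on the volatility. No modulus holds for all payoffs if these may depend continuously on time. The bound comes from a stability theorem for ordinary diffusions of the same class: any law obtained by stopping one diffusion can be obtained, up to a small error in total variation, by stopping a diffusion with nearby coefficients. The main ingredient is an estimate of the early exercise premium that requires no regularity of the payoff.
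\end{abstract}

\vspace{5mm}

\section{Introduction}

This paper is about the optimal stopping of the solution $X^{t,\xi}$ to the McKean-Vlasov equation
\begin{equation}\label{MKV}
\begin{cases}
dX_s = b(s,X_s,\P_{X_s})ds + \sigma(s,X_s,\P_{X_s})dW_s, &\quad s\in[t,T],\\
X_t = \xi,
\end{cases}
\end{equation}
in $\R^d$, whose evolution is not affected by the decision to stop. The value of the problem is
\[
V(t,\xi) \ = \ \sup_{\tau\in\Tc_{t,T}}\E\bigg[\int_t^\tau f\big(s,X_s^{t,\xi},\P_{X_s^{t,\xi}}\big)ds + g\big(X_\tau^{t,\xi}\big)\bigg],
\]
where $\Tc_{t,T}$ is the set of stopping times with values in $[t,T]$. Cosso and Perelli \cite{CP} solve this problem by separating the position of the state from its law. Let $\mu$ be the law of $\xi$, let $\P_s^{t,\mu}$ be the law of $X_s^{t,\xi}$, and let $X^{t,x,\mu}$ solve
\begin{equation}\label{decoupled}
\begin{cases}
dX_s = b(s,X_s,\P_s^{t,\mu})ds + \sigma(s,X_s,\P_s^{t,\mu})dW_s, &\quad s\in[t,T],\\
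X_t = x.
\end{cases}
\end{equation}
They show that the extended value function
\begin{equation}\label{Vtilde}
\tilde V(t,x,\mu) \ = \ \sup_{\tau\in\Tc_{t,T}}\E\bigg[\int_t^\tau f\big(s,X_s^{t,x,\mu},\P_s^{t,\mu}\big)ds + g\big(X_\tau^{t,x,\mu}\big)\bigg]
\end{equation}
determines both $V$ and the smallest optimal stopping time, and they derive a variational inequality for it on $[0,T]\times\R^d\times\Pc_2(\R^d)$.

The payoff $g$ in \cite{CP} has two features: it is merely continuous, and it depends neither on time nor on the law. The regularity obtained for $\tilde V$ is continuity. In the variable $x$ nothing better is possible, since $\tilde V=g$ on the stopping region. In the variable $\mu$, however, the obstacle is constant. This raises the following question.
\begin{center}
\emph{Does $\tilde V$ inherit the irregularity of $g$ in the measure variable?}
\end{center}
One might expect that it does. A change of $\mu$ changes the volatility in \eqref{decoupled}, so the laws of the two paths are typically singular. The smoothing effect of the heat kernel is not directly available either, because $X_\tau$ need not have a density. If the two processes are stopped at the same time, the resulting estimate is only as good as the modulus of continuity of $g$.

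We prove that the answer is negative for non-degenerate diffusions. Suppose that $b$ and $\sigma$ are bounded and Lipschitz in $(x,\mu)$, that $\sigma\sigma^T$ is uniformly elliptic, and that $f$ is locally Lipschitz in $\mu$ (the precise assumptions are in Section \ref{S:Problem}). Then, for Borel $f$ and $g$ of quadratic growth and for $x,\mu,\nu$ in bounded sets (Theorem \ref{T:main}),
\begin{equation}\label{intro main}
\big|\tilde V(t,x,\mu)-\tilde V(t,x,\nu)\big| \ \leq \ C\,\Wc_2(\mu,\nu)\,\log\Big(e+\frac{1}{\Wc_2(\mu,\nu)}\Big).
\end{equation}
The constant depends on $g$ only through its growth constant, and it is uniform in $t\in[0,T]$. The logarithm can be removed if the $x$-derivative of $\sigma$ is Lipschitz in $\mu$. Without such a condition the modulus in \eqref{intro main} is optimal for $d\geq2$, even among continuous payoffs (Proposition \ref{P:log}). The second feature of $g$ is essential: for bounded continuous payoffs $g(t,x)$ there is no common modulus, even if $d=1$ and $\sigma$ depends on $\mu$ only (Proposition \ref{P:time}).

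Estimate \eqref{intro main} follows from a result on ordinary diffusions (Theorem \ref{T:stability}). Let $X$ and $X'$ be uniformly elliptic diffusions started from the same point, with coefficients that are bounded, measurable in time and Lipschitz in space. Suppose that the coefficients differ by at most $\eps$, and that the difference of the diffusion matrices is $\ell$-Lipschitz in space. Then for every $\tau\in\Tc_{t,T}$ there is a possibly randomized $\tau'\in\Tc_{t,T}$ such that
\begin{equation}\label{intro TV}
\big\|\P_{X_\tau}-\P_{X'_{\tau'}}\big\|_{\mathrm{TV}} \ \leq \ C\,\eps\log\Big(e+\frac{\ell}{\eps}\Big).
\end{equation}
Within this class, American option prices are therefore Lipschitz functions of the volatility for the $W^{1,\infty}$ norm in space, uniformly over all Borel payoffs bounded by one. The same holds for the probability of hitting a closed set before time $T$, uniformly over all closed sets.

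The proof rests on a property of the early exercise premium. This premium is the integral of a nonnegative rate against the transition density, and it is trivially bounded in terms of the size of the rewards. We show that, for a time-independent payoff, it remains bounded when the transition density is replaced by a Gaussian kernel of arbitrarily large variance (Theorem \ref{T:premium}). This gives bounds on the gradient of the value function that do not involve the regularity of $g$. They are strong enough to close a pointwise energy estimate.

\vspace{3mm}

\noindent Mean field optimal stopping with uncontrolled state is also studied in \cite{AO,BS,DM}, while in \cite{BEH,CJS,TTZ} stopping acts on the population. We have not found the question above in this literature. For a deterministic maturity, the smoothing of irregular payoffs is well understood. Crisan and McMurray \cite{CM} and Chaudru de Raynal and Frikha \cite{CF} prove regularity in the measure variable for non-degenerate McKean-Vlasov equations. Konakov, Kozhina and Menozzi \cite{KKM} bound the difference of two transition densities by the sup norm of $b-b'$ and a H\"older norm of $\sigma-\sigma'$. These are the closest results to ours, and \eqref{intro TV} is a counterpart of the last one for arbitrary stopping times.

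For optimal stopping, the pointwise continuous dependence estimates given by coupling or by doubling of variables (see \cite{Krylov,JK}) use a modulus of continuity of the payoff. Lamberton \cite{Lamberton} proves continuity of the value function in time and space for bounded Borel payoffs in dimension one. Bolli and Ferrari \cite{BF} have recently obtained differentiability in an infinite-dimensional state, for a class of locally Lipschitz obstacles and a smoothing semigroup. In our problem the infinite-dimensional variable moves deterministically. The energy method for variational inequalities \cite{BL}, whose monotonicity argument we use, gives estimates that are integrated in $x$; Proposition \ref{P:time} shows that pointwise estimates need an additional idea. Our results also have qualitative ancestors in potential theory. Regular boundary points are the same for all uniformly elliptic operators in divergence form \cite{LSW}, whereas for the heat equation in a moving domain they depend on the diffusivity \cite{Petrovsky}. The link between stopped laws and excessive functions goes back to Rost \cite{Rost}. To our knowledge, \eqref{intro TV} is new even for two Brownian motions with different covariance matrices.

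\vspace{3mm}

\noindent Section \ref{S:Problem} contains the setting and the assumptions. In Section \ref{S:Premium} we estimate the early exercise premium and the gradient of the value function. Section \ref{S:Stability} proves the stability theorem, which Section \ref{S:Regularity} applies to $\tilde V$. The counterexamples are in Section \ref{S:Optimality}.

\section{The mean field optimal stopping problem}\label{S:Problem}

\textbf{Probabilistic framework.} We work in the framework of \cite{CP}. The complete probability space $(\Omega,\Fc,\P)$ carries an $m$-dimensional Brownian motion $W$ on $[0,T]$, with completed natural filtration $\F^W$. It also carries a $\sigma$-algebra $\Gc$ independent of $W$ and a $\Gc$-measurable variable $U$, uniform on $[0,1]$. We set $\Fc_s=\Fc_s^W\vee\Gc$ and $\F=(\Fc_s)_s$, and $\Tc_{t,T}$ is the set of $[t,T]$-valued $\F$-stopping times. These may be randomized through $U$. The space $\Pc_2(\R^d)$ has the $2$-Wasserstein distance $\Wc_2$, and $\|\mu\|_2=\Wc_2(\mu,\delta_0)$. For a signed measure $\varrho$ we write $|\varrho|$ for its variation and $\|\varrho\|_{\mathrm{TV}}$ for the mass of $|\varrho|$. Throughout,
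\[
\phi(x) \ \coloneqq \ 1+|x|^2.
\]
The functions $b,\sigma,f\colon[0,T]\times\R^d\times\Pc_2(\R^d)\to\R^d,\R^{d\times m},\R$ and $g\colon\R^d\to\R$ are Borel.

\begin{specialAssumption}[\textbf{H$_{b,\sigma}$}]
There is $L\geq1$ such that, for all $t,x,y,\mu,\nu$:
\begin{enumerate}[\upshape1)]
\item $|b(t,x,\mu)-b(t,y,\nu)|+|\sigma(t,x,\mu)-\sigma(t,y,\nu)|\leq L(|x-y|+\Wc_2(\mu,\nu))$;
\item $|b(t,x,\mu)|+|\sigma(t,x,\mu)|\leq L$ and $\sigma\sigma^T(t,x,\mu)\geq L^{-1}I$.
\end{enumerate}
\end{specialAssumption}

\begin{specialAssumption}[\textbf{H$_{f,g}$}]
There is $K>0$ such that, for all $t,x,\mu,\nu$:
\begin{enumerate}[\upshape1)]
\item $|f(t,x,\mu)|\leq K(\phi(x)+\|\mu\|_2^2)$ and $|g(x)|\leq K\phi(x)$;
\item $|f(t,x,\mu)-f(t,x,\nu)|\leq K(\phi(x)+\|\mu\|_2^2+\|\nu\|_2^2)\,\Wc_2(\mu,\nu)$.
\end{enumerate}
\end{specialAssumption}

\noindent The next condition is used only to remove the logarithm. It is automatic when $\sigma$ does not depend on $x$.

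\begin{specialAssumption}[\textbf{H$_{\mathrm{mix}}$}]
For all $t,x,y,\mu,\nu$,
\[
|\sigma(t,x,\mu)-\sigma(t,x,\nu)-\sigma(t,y,\mu)+\sigma(t,y,\nu)| \ \leq \ L\,|x-y|\,\Wc_2(\mu,\nu).
\]
\end{specialAssumption}

\noindent\textbf{State process and extended value function.} Under (H$_{b,\sigma}$), equations \eqref{MKV} and \eqref{decoupled} have unique strong solutions, and $\P_s^{t,\mu}$ depends on $\xi$ only through $\mu$; see \cite[Sections 2 and 3]{CP}. Solving \eqref{MKV} from an optimal coupling of $\mu$ and $\nu$, Gronwall's lemma gives the standard bounds
\begin{equation}\label{flow}
\Wc_2(\P_s^{t,\mu},\P_s^{t,\nu}) \ \leq \ C\,\Wc_2(\mu,\nu),\qquad \|\P_s^{t,\mu}\|_2 \ \leq \ \|\mu\|_2+C,
\end{equation}
with $C$ depending only on $L$ and $T$. We define $\tilde V$ by \eqref{Vtilde}.

\begin{Remark}
Compared with \cite{CP}, we add item \textnormal{2)} in each of the first two assumptions, and we drop all continuity of $f$ and $g$ in $x$. For rewards as in \cite{CP}, formula \eqref{Vtilde} gives their extended value function, by \cite[Corollary 3.1]{CP}.
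\end{Remark}

\section{The early exercise premium}\label{S:Premium}

In this section and the next one there is no dependence on the law.

\vspace{2mm}

\noindent\textbf{Diffusions and their densities.} For $\Lambda\geq1$, let $\Cc_\Lambda$ be the set of pairs $(a,b)$ of Borel functions on $[0,T]\times\R^d$ such that $a$ is a symmetric matrix, $\Lambda^{-1}I\leq a\leq\Lambda I$, $|b|\leq\Lambda$, and $a,b$ are $\Lambda$-Lipschitz in $x$. To such a pair we associate
\[
\Lc \ = \ a:D^2+b\cdot D,
\]
where $D$ is the gradient in space and $a:D^2=\sum_{i,j}a_{ij}\partial_{ij}$. Let $X$ be the diffusion with generator $\Lc$, and let $P_{t,s}$ and $p(t,x;s,y)$ be its transition operators and density. In Sections \ref{S:Premium} and \ref{S:Stability}, $C$ denotes a constant depending only on $d,\Lambda,T$, which may change from line to line. Any further dependence is shown by a subscript.

Let $\Gamma_s(y)=(2\pi s)^{-d/2}e^{-|y|^2/(2s)}$. By \cite[Theorem 1.2]{MPZ}, there is $\kappa=\kappa(d,\Lambda,T)\geq1$ such that, for $0\leq t<s\leq T$ and $j=0,1,2$,
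\begin{equation}\label{gauss}
p(t,x;s,y) \ \geq \ C^{-1}\Gamma_{(s-t)/\kappa}(y-x),\qquad
|D_x^jp(t,x;s,y)| \ \leq \ \frac{C}{(s-t)^{j/2}}\,\Gamma_{\kappa(s-t)}(y-x).
\end{equation}
(In \cite{MPZ} the kernels are centered along a flow of the drift. As $b$ is bounded, they can be centered at $x$ at the cost of changing the constants.)

\vspace{2mm}

\noindent\textbf{The obstacle problem.} We prove a priori estimates for solutions in the following class. The norms in item 1) and the bound on $\lambda$ serve only to justify the computations. They never enter the constants.

\begin{Definition}\label{D:strong}
Let $(a,b)\in\Cc_\Lambda$, let $F\colon[0,T]\times\R^d\to\R$ be bounded and Borel, and let $g\colon\R^d\to\R$. A bounded continuous function $v$ on $[0,T]\times\R^d$ is a \emph{strong solution with data} $(a,b,F,g)$ if:
\begin{enumerate}[\upshape1)]
\item $Dv$ is bounded, and for every $p<\infty$ the norms of $\partial_tv$ and $D^2v$ in $L^p([0,T]\times B_1(x))$ are bounded in $x$;
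\item $v\geq g$ and $v(T,\cdot)=g$;
\item the function $\lambda\coloneqq-(\partial_t+\Lc)v-F$ is bounded, nonnegative, and zero a.e.\ on $\{v>g\}$.
\end{enumerate}
\end{Definition}

\noindent If $X$ starts from $x$ at time $t$, the It\^o-Krylov formula \cite[Section 2.10]{Krylov} gives, for every stopping time $\tau$ with values in $[t,T]$,
\begin{equation}\label{dynkin}
v(t,x) \ = \ \E\bigg[v(\tau,X_\tau)+\int_t^\tau(F+\lambda)(s,X_s)ds\bigg].
\end{equation}
Hence $v$ is the value function of the stopping problem with rewards $F$ and $g$, the first entrance time in $\{v=g\}$ is optimal, and $\int_t^T\!\int p(t,x;s,y)\lambda(s,y)\,dy\,ds$ is the early exercise premium. The lower bound in \eqref{gauss} gives at once the following estimate for $\beta\leq1/\kappa$. We need it for large $\beta$.

\begin{Theorem}\label{T:premium}
Let $v$ be a strong solution with $|v|\leq1$ and $|F|\leq1$. Then, for every $\beta>0$ and $(t,x)\in[0,T)\times\R^d$,
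\[
\int_t^T\int_{\R^d}\Gamma_{\beta(s-t)}(y-x)\,\lambda(s,y)\,dy\,ds \ \leq \ C_\beta.
\]
\end{Theorem}

\begin{proof}
After a translation we may suppose that the base point is $(0,0)$ and that the horizon is $\theta\in(0,T]$. We write $v(s)$ for $v(s,\cdot)$. We shall show that the mean oscillations of $v$ at the dyadic scales $r$ around the base point are summable. For times of order $r^2$ we use only that $v$ is a supersolution. For earlier times we use that $g$ does not depend on time.

\Step{1} \emph{Weights and oscillations.} For $r>0$ set
\[
w_r(y) \ \coloneqq \ r^{-d}e^{-|y|/r},\qquad \langle h\rangle_r \ \coloneqq \ \int_{\R^d}|h|\,w_r\,dy.
\]
The mass of $w_r$ does not depend on $r$, and
\begin{equation}\label{gauss weight}
\Gamma_s \ \leq \ C_M\,w_r\qquad\text{whenever } M^{-1}\leq s/r^2\leq M.
\end{equation}
Since $e^{-|z|/r}\leq w_r(y+z)/w_r(y)\leq e^{|z|/r}$, the bounds \eqref{gauss} imply, for $h\geq0$,
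\begin{equation}\label{weight}
C^{-1}\langle h\rangle_r \ \leq \ \langle P_{t,s}h\rangle_r \ \leq \ C\langle h\rangle_r\qquad\text{if } 0\leq s-t\leq4\kappa^2r^2.
\end{equation}
For any constant $c$ and $0\leq t\leq s\leq\theta$, formula \eqref{dynkin} gives
\begin{equation}\label{duhamel}
v(t)-c \ = \ P_{t,s}(v(s)-c)+\int_t^sP_{t,q}(F+\lambda)(q)\,dq.
\end{equation}
Together with \eqref{weight}, this yields
\begin{equation}\label{mass}
\int_t^s\langle\lambda(q)\rangle_r\,dq \ \leq \ C\big(\langle v(t)-c\rangle_r+\langle v(s)-c\rangle_r+r^2\big)\qquad\text{if } s-t\leq4\kappa^2r^2.
\end{equation}
Let $r_0=\sqrt\theta/(2\kappa)$ and $r_k=2^{-k}r_0$. Define
\begin{align*}
\uv(r) \ &\coloneqq \ \inf\big\{v(s,y) : 0\leq s\leq r^2\wedge\theta,\ |y|\leq r\big\}, && r>0,\\
A(r) \ &\coloneqq \ \sup_{0\leq s\leq r^2}\langle v(s)-\uv(r)\rangle_r, && r\leq2r_0,\\
S(r) \ &\coloneqq \ \sup_{r^2\leq s\leq 4r^2}\langle v(s)-\uv(r)\rangle_r, && r\leq r_0,\\
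N(r) \ &\coloneqq \ r^2+\int_{\R^d}\big[\uv(r/2)-\uv(2r\vee|y|)\big]w_r(y)\,dy, && r\leq r_0.
\end{align*}
The function $\uv$ is nonincreasing, with values in $[-1,1]$. For $s\leq4r^2$ we have $v(s,y)\geq\uv(2r\vee|y|)$. Hence
\begin{equation}\label{negative}
\uv(r/2)-\uv(2r) \ \leq \ CN(r),\qquad \sup_{0\leq s\leq4r^2}\big\langle(v(s)-\uv(r))^-\big\rangle_r \ \leq \ N(r).
\end{equation}
By telescoping, $\sum_{k\geq0}[\uv(r_k/2)-\uv(2^jr_k)]\leq2(j+1)$ for every integer $j\geq1$. The substitution $y=r_kz$ therefore gives
\begin{equation}\label{sum N}
\sum_{k\geq0}N(r_k) \ \leq \ C+C\int_{\R^d}\log(2+|z|)\,e^{-|z|}dz \ \leq \ C.
\end{equation}
In the next two steps we fix $r\leq r_0$ and write $c=\uv(r)$.

\Step{2} \emph{Late times.} We prove that, for every $R\geq1$,
\begin{equation}\label{late}
S(r) \ \leq \ 2^de^{-R/2}A(2r)+C_RN(r).
\end{equation}
Let $s\in[r^2,4r^2]$, $t\in[0,r^2/4]$ and $|x|\leq r/2$. By \eqref{gauss} and \eqref{gauss weight},
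\[
C_R^{-1}\,w_r(y)\mathbf 1_{\{|y|\leq Rr\}} \ \leq \ p(t,x;s,y) \ \leq \ C\,w_r(y).
\]
In \eqref{duhamel} we use the lower bound on $(v(s)-c)^+$ and the upper bound on $(v(s)-c)^-$. Since $\lambda\geq0$ and $|F|\leq1$, we get from \eqref{negative}
\[
v(t,x)-c \ \geq \ C_R^{-1}\int_{|y|\leq Rr}(v(s)-c)^+w_r\,dy-CN(r).
\]
The infimum of the left-hand side over such $(t,x)$ is $\uv(r/2)-\uv(r)\leq CN(r)$. Thus
\[
\int_{|y|\leq Rr}|v(s)-c|\,w_r\,dy \ \leq \ C_RN(r).
\]
On $\{|y|>Rr\}$ we have $w_r\leq2^de^{-R/2}w_{2r}$. Moreover $\langle v(s)-c\rangle_{2r}\leq A(2r)+CN(r)$, by the first inequality in \eqref{negative}. This proves \eqref{late}.

\Step{3} \emph{Early times.} We prove that
\begin{equation}\label{early}
A(r) \ \leq \ C\big(S(r)+N(r)\big).
\end{equation}
Consider the following function of the space variable alone:
\[
\rho \ \coloneqq \ |v(4r^2)-c|+\int_{r^2}^{4r^2}\lambda(q)\,dq.
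\]
By \eqref{mass}, $\langle\rho\rangle_r\leq C(S(r)+r^2)$. For every $s\in[r^2,4r^2)$, \eqref{duhamel} and \eqref{gauss} give
\[
g-c \ \leq \ v(s)-c \ \leq \ C\,\Gamma_{\kappa(4r^2-s)}*|v(4r^2)-c|+C\int_s^{4r^2}\Gamma_{\kappa(q-s)}*\lambda(q)\,dq+3r^2.
\]
The left-hand side does not depend on $s$. We average over $s$ and use Fubini's theorem to obtain
\begin{equation}\label{majorant}
g-c \ \leq \ \frac{C}{r^2}\int_0^{3r^2}\Gamma_{\kappa s}*\rho\,ds+3r^2.
\end{equation}
The integral in time allows us to pass from the upper Gaussian kernel to the lower one. Recalling that $4\kappa^2r^2\leq\theta$, define
\[
H(t) \ \coloneqq \ \frac1{r^2}\int_t^{4\kappa^2r^2}P_{t,q}\rho\,dq,\qquad 0\leq t\leq r^2.
\]
The interval of integration has length at least $3\kappa^2r^2$. By \eqref{gauss} and the substitution $q=\kappa^2s$,
\[
H(t) \ \geq \ \frac{1}{Cr^2}\int_0^{3\kappa^2r^2}\Gamma_{q/\kappa}*\rho\,dq \ = \ \frac{\kappa^2}{Cr^2}\int_0^{3r^2}\Gamma_{\kappa s}*\rho\,ds.
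\]
Comparing with \eqref{majorant}, we find $g-c\leq CH(t)+3r^2$ for all $t\in[0,r^2]$.

Now start $X$ from $(t,x)$ with $t\leq r^2$, and let $\tau$ be the minimum of $r^2$ and the first entrance time in $\{v=g\}$. Then $\lambda$ does not contribute to \eqref{dynkin}, and $v(\tau,X_\tau)=g(X_\tau)$ on $\{\tau<r^2\}$. Since $\rho\geq0$, the strong Markov property gives $\E[H(\tau,X_\tau)]\leq H(t,x)$. Therefore
\[
v(t,x)-c \ \leq \ \E[v(\tau,X_\tau)-c]+r^2 \ \leq \ CH(t,x)+P_{t,r^2}|v(r^2)-c|(x)+4r^2.
\]
By \eqref{weight}, $\langle H(t)\rangle_r\leq C\langle\rho\rangle_r$, and so $\langle(v(t)-c)^+\rangle_r\leq C(S(r)+r^2)$. The negative part is bounded in \eqref{negative}, and \eqref{early} follows.

\Step{4} \emph{Summation.} The constant in \eqref{early} does not depend on $R$. We can thus choose $R=R(d,\Lambda,T)$ in \eqref{late} so that
\[
A(r_k) \ \leq \ \tfrac12A(2r_k)+CN(r_k),\qquad k\geq0.
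\]
As $A(2r_0)\leq C$, summing over $0\leq k\leq n$ and using \eqref{sum N} shows that $\sum_{k\geq0}A(r_k)\leq C$. By \eqref{gauss weight} and \eqref{mass},
\[
\int_{r_{k+1}^2}^{r_k^2}\int_{\R^d}\Gamma_{\beta s}\,\lambda\,dy\,ds \ \leq \ C_\beta\big(A(r_k)+r_k^2\big),
\]
and the sum of these terms is at most $C_\beta$. On the remaining interval $[r_0^2,\theta]=[r_0^2,4\kappa^2r_0^2]$ we apply \eqref{gauss weight} and \eqref{mass} with $r=r_0$ and $c=0$.
\end{proof}

\noindent We now turn Theorem \ref{T:premium} into bounds on $Dv$. For a function $h$ on $[0,T]\times\R^d$ and $\gamma\in\{0,\frac12\}$, let
\[
[h]_{\beta,\gamma} \ \coloneqq \ \sup_{(t,x)\in[0,T)\times\R^d}\int_t^T\int_{\R^d}(s-t)^{-\gamma}\,\Gamma_{\beta(s-t)}(y-x)\,|h(s,y)|\,dy\,ds.
\]
These norms are invariant under translations in space, and $[h]_{\beta,0}\leq\sqrt T\,[h]_{\beta,1/2}$.

\begin{Corollary}\label{C:gradient}
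Let $v$ be a strong solution with $|v|\leq1$ and $|F|\leq1$, and let $\beta\geq\kappa$. Then
\begin{equation}\label{grad 1}
[Dv]_{\beta,1/2}+\big[|Dv|^2\big]_{\beta,0} \ \leq \ C_\beta,
\end{equation}
and, for $r\in(0,1]$ and $\zeta\in\R^d$ with $|\zeta|\leq r$,
\begin{equation}\label{grad 2}
\big[Dv(\cdot,\cdot+\zeta)-Dv\big]_{\beta,0} \ \leq \ C_\beta\,r\log(e/r).
\end{equation}
\end{Corollary}

\begin{proof}
Let $M(dq,dy)=(1+\lambda(q,y))\,dq\,dy+\delta_T(dq)\,dy$. For a function $k\geq0$ on $(0,T]$, set
\[
I_k(s,x) \ \coloneqq \ \int_{(s,T]\times\R^d}k(q-s)\,\Gamma_{\beta(q-s)}(y-x)\,M(dq,dy).
\]
Theorem \ref{T:premium} gives $I_1\leq C_\beta$. By Fubini's theorem and the semigroup property of $\Gamma$, it follows that
\begin{equation}\label{Ik}
[I_k]_{\beta,\gamma} \ \leq \ C_\beta\sup_{0<\theta\leq T}\int_0^\theta(\theta-s)^{-\gamma}k(s)\,ds.
\end{equation}
We differentiate the identity $v(s)=P_{s,T}g+\int_s^TP_{s,q}(F+\lambda)(q)\,dq$ and use \eqref{gauss}, noting that $\Gamma_{\kappa s}\leq C_\beta\Gamma_{\beta s}$. This gives $|Dv|\leq C_\beta I_k$ with $k(s)=s^{-1/2}$. For $\gamma=1/2$ the integral in \eqref{Ik} equals $\pi$, so $[Dv]_{\beta,1/2}\leq C_\beta$.

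To prove \eqref{grad 2}, we bound the two gradients of $p$ separately when $q-s\leq r^2$, and we use the bound on $D_x^2p$ when $q-s>r^2$. With $k_1(s)=s^{-1/2}\mathbf 1_{\{s\leq r^2\}}$ and $k_2(s)=rs^{-1}\mathbf 1_{\{s>r^2\}}$, we get
\[
|Dv(s,x+\zeta)-Dv(s,x)| \ \leq \ C_\beta\Big(I_{k_1}(s,x)+I_{k_1}(s,x+\zeta)+\int_0^1I_{k_2}(s,x+\vartheta\zeta)\,d\vartheta\Big).
\]
Now \eqref{grad 2} follows from \eqref{Ik} with $\gamma=0$ and from translation invariance.

For the remaining term of \eqref{grad 1} we start from
\[
2\,aDv\cdot Dv \ = \ (\partial_s+\Lc)(v^2)+2v(F+\lambda).
\]
We integrate over $(t,T)\times\R^d$ against $G(s,y)=\Gamma_{\beta(s-t)}(y-x)$, which solves $\partial_sG=\frac\beta2\Delta G$. Integration by parts gives
\[
2\iint G\,aDv\cdot Dv \ \leq \ 1+\iint v\,(\beta I-2a)Dv\cdot DG+2\iint Gv\,\big((b-\Div a)\cdot Dv+F+\lambda\big).
\]
Since $|DG|\leq C_\beta(s-t)^{-1/2}\Gamma_{2\beta(s-t)}(y-x)$, the right-hand side is at most $C_\beta(1+[Dv]_{2\beta,1/2}+[\lambda]_{\beta,0})\leq C_\beta$.
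\end{proof}

\section{Stability with respect to the coefficients}\label{S:Stability}

Let $(b,\sigma)$ and $(b',\sigma')$ be Borel coefficients on $[0,T]\times\R^d$, Lipschitz in $x$ uniformly in $t$. Put $a=\frac12\sigma\sigma^T$ and $a'=\frac12\sigma'\sigma'^T$. We suppose that, for some $\eps>0$ and $\ell\geq0$,
\begin{equation}\label{close}
(a,b),(a',b')\in\Cc_\Lambda,\qquad |a-a'|+|b-b'|\leq\eps,\qquad a-a'\text{ is $\ell$-Lipschitz in }x,
\end{equation}
and we set
\[
\delta \ \coloneqq \ \eps\log(e+\ell/\eps).
\]
Given $(t,x)$, let $X$ and $X'$ be the corresponding diffusions, driven by $W$ and started from $x$ at time $t$. For $\tau\in\Tc_{t,T}$, the occupation measure of $X$ before $\tau$ is the measure $O_\tau(ds,dy)=\P(s<\tau,\,X_s\in dy)\,ds$ on $[t,T]\times\R^d$. We write
\[
J(\tau;f,g) \ \coloneqq \ \E\bigg[\int_t^\tau f(s,X_s)ds+g(X_\tau)\bigg] \ = \ \int f\,dO_\tau+\int g\,d\P_{X_\tau},
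\]
and $u(t,x)\coloneqq\sup_{\tau\in\Tc_{t,T}}J(\tau;f,g)$. The same objects for $X'$ carry a prime.

\begin{Theorem}\label{T:stability}
Suppose that \eqref{close} holds, and let $(t,x)\in[0,T]\times\R^d$. For every $\tau\in\Tc_{t,T}$ there exists $\tau'\in\Tc_{t,T}$ such that
\begin{equation}\label{TV}
\int\phi\,d\big|\P_{X_\tau}-\P_{X'_{\tau'}}\big|+\int\phi\,d\big|O_\tau-O'_{\tau'}\big| \ \leq \ C\phi(x)\,\delta,
\end{equation}
where $C$ depends only on $d,\Lambda,T$. Consequently, for all Borel functions $f(s,y)$ and $g(y)$ with $|f|,|g|\leq\phi$,
\begin{equation}\label{values}
|u(t,x)-u'(t,x)| \ \leq \ C\phi(x)\,\delta.
\end{equation}
\end{Theorem}

\begin{Remark}\label{R:translation}
Condition \eqref{close} is invariant under translations. Moving the origin to $x$, we obtain \eqref{intro TV} with a constant independent of $x$. In general one cannot take $\tau'=\tau$. Indeed, let $d=1$, $X=W$, $X'=(1+\eps)W$, and let $\tau$ be the minimum of $T$ and the exit time of $W$ from $(-r,r)$. For every $\eps>0$, $\|\P_{X_\tau}-\P_{X'_\tau}\|_{\mathrm{TV}}\to2$ as $r\to0$.
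\end{Remark}

\noindent The analytic part of Theorem \ref{T:stability} is the following estimate.

\begin{Proposition}\label{P:energy}
Suppose that \eqref{close} holds. Let $v$ and $v'$ be strong solutions with data $(a,b,F,g)$ and $(a',b',F',g)$. Assume that $|v|,|v'|,|F|,|F'|\leq1$ and $|F-F'|\leq\Lambda|v-v'|+\eps$. Then $|v-v'|\leq C\delta$ on $[0,T]\times\R^d$.
\end{Proposition}

\begin{proof}
Set $z=v-v'$, $\alpha=a-a'$ and $Z(t)=\sup_{[t,T]\times\R^d}|z|$. Fix $(t,x)$ with $t<T$. Double integrals below are over $(t,T)\times\R^d$.

\Step{1} \emph{An energy inequality.} Almost everywhere on $\{\lambda>0\}$ we have $v=g\leq v'$, and symmetrically for $\lambda'$. Hence $z(\lambda-\lambda')\leq0$, and subtracting the two equations gives
\begin{equation}\label{monotone}
-z(\partial_s+\Lc)z \ \leq \ z(F-F')+z(b-b')\cdot Dv'+z\,\alpha:D^2v'\qquad\text{a.e.}
\end{equation}
Let $a_0(s)=a(s,x)$, and let $G(s,\cdot)$ be the Gaussian density with mean $x$ and covariance $2\int_t^sa_0(q)dq$. Then $\partial_sG=a_0:D^2G$. With $\beta=\kappa\vee4\Lambda$,
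\begin{equation}\label{frozen}
|DG| \ \leq \ C\,\frac{|y-x|}{s-t}\,G,\qquad G+\sqrt{s-t}\,|DG| \ \leq \ C\,\Gamma_{\beta(s-t)}(y-x).
\end{equation}
We integrate by parts, which Definition \ref{D:strong} allows, and use $z(T,\cdot)=0$:
\begin{align*}
\frac12z(t,x)^2+\iint G\,aDz\cdot Dz \ = \ &-\iint Gz\,(\partial_s+\Lc)z\\
&-\iint z\,(a-a_0)Dz\cdot DG+\iint Gz\,(b-\Div a)\cdot Dz.
\end{align*}
Since $|a-a_0|\leq\Lambda|y-x|$, the second line is at most
\[
C\iint G\,|z|\,|Dz|\Big(1+\frac{|y-x|^2}{s-t}\Big) \ \leq \ \frac1{2\Lambda}\iint G|Dz|^2+C\int_t^TZ(s)^2ds.
\]
In the first line we insert \eqref{monotone}. The assumption on $F-F'$ and the bound $[Dv']_{\beta,0}\leq C$ from \eqref{grad 1} lead to
\begin{equation}\label{energy}
\frac12z(t,x)^2+\frac1{2\Lambda}\iint G|Dz|^2 \ \leq \ C\int_t^TZ(s)^2ds+C\eps Z(t)+\iint Gz\,\alpha:D^2v'.
\end{equation}

\Step{2} \emph{The second order term.} Let $r=\eps/(\eps+\ell)\in(0,1]$, so that $\ell r\leq\eps$ and $\eps\log(e/r)\leq2\delta$. Let $\eta_r$ be a standard mollifier in space, supported in the ball of radius $r$. Write $v'=v_1+v_2$ with $v_1=\eta_r*v'$. Since $\eta_r$ has integral one and $D\eta_r$ has integral zero,
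\begin{align*}
D^2v_1(s,y) \ &= \ \int D\eta_r(\zeta)\otimes\big(Dv'(s,y-\zeta)-Dv'(s,y)\big)d\zeta,\\
Dv_2(s,y) \ &= \ \int\eta_r(\zeta)\big(Dv'(s,y)-Dv'(s,y-\zeta)\big)d\zeta.
\end{align*}
Corollary \ref{C:gradient}, translation invariance and Jensen's inequality give
\[
[D^2v_1]_{\beta,0}\leq C\log\frac er,\qquad [Dv_2]_{\beta,0}\leq Cr\log\frac er,\qquad [Dv_2]_{\beta,1/2}+\big[|Dv_2|^2\big]_{\beta,0}\leq C.
\]
The first bound and \eqref{frozen} show that $\iint Gz\,\alpha:D^2v_1\leq C\delta Z(t)$. For $v_2$ we integrate by parts and use the other bounds:
\begin{align*}
\iint Gz\,\alpha:D^2v_2 \ &\leq \ \eps\iint G|Dz||Dv_2|+\eps Z(t)\iint|DG||Dv_2|+C\ell Z(t)\iint G|Dv_2|\\
&\leq \ \frac1{2\Lambda}\iint G|Dz|^2+C\eps^2+C\eps Z(t)+C\ell r\log(e/r)\,Z(t).
\end{align*}

\Step{3} \emph{Conclusion.} Inserting these estimates in \eqref{energy}, and using $\eps\leq\delta$, we obtain
\[
z(t,x)^2 \ \leq \ C\int_t^TZ(s)^2ds+C\delta Z(t)+C\delta^2.
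\]
The right-hand side is independent of $x$ and nonincreasing in $t$, so it also bounds $Z(t)^2$. By Young's inequality, $Z(t)^2\leq C\int_t^TZ(s)^2ds+C\delta^2$. Gronwall's lemma gives $Z(0)\leq C\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:stability}]
Let $\Bc$ be the convex set of pairs $(f,g)\in C_c^\infty(\R\times\R^d)\times C_c^\infty(\R^d)$ with $|f|,|g|\leq\phi$. We first prove \eqref{values} on $\Bc$, and then obtain \eqref{TV} by duality.

\Step{1} \emph{Proof of \eqref{values} for $(f,g)\in\Bc$ and smooth coefficients.} Suppose that $a,b,a',b'$ have bounded derivatives of all orders. It is classical that $u$ is then a strong solution with data $(a,b,f,g)$; see \cite[Chapter 3]{BL}. We recall the reason. The penalized equation $(\partial_t+\Lc)u_n+f+n(g-u_n)^+=0$, $u_n(T)=g$, has the subsolution $g-\|\Lc g+f\|_\infty/n$. So the penalty is bounded uniformly in $n$. By the $L^p$ estimates a subsequence converges to a strong solution, and this equals $u$ by \eqref{dynkin}. The argument applies to a diffusion with generator $\Lc$ driven by any $\F$-Brownian motion.

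As $\E[\sup_s\phi(X_s)]\leq C\phi(x)$, we have $|u|\leq C\phi$. For a constant $C_0$, the function $v=u/(C_0\phi)$ is a strong solution with data $(a,\hat b,F,g/(C_0\phi))$, where
\[
\hat b \ = \ b+\frac{2aD\phi}{\phi},\qquad F \ = \ \frac{f}{C_0\phi}+\frac{\Lc\phi}{\phi}\,v.
\]
The same holds with primes. The pairs $(a,\hat b)$ and $(a',\hat b')$ belong to $\Cc_{\Lambda'}$ for some $\Lambda'=\Lambda'(d,\Lambda)$. For $C_0=C_0(d,\Lambda,T)$ large enough, we have $|v|,|v'|,|F|,|F'|\leq1$. Finally $|\hat b-\hat b'|\leq C\eps$ and $|F-F'|\leq C|v-v'|+C\eps$. Proposition \ref{P:energy}, with a larger $\Lambda$ and with $C\eps$ in place of $\eps$, gives \eqref{values}.

\Step{2} \emph{Proof of \eqref{values} for $(f,g)\in\Bc$.} Extend $a,b,a',b'$ to all times by their values at $0$ and $T$, and mollify them in time and space. This preserves \eqref{close}. By the Lipschitz property in space, for a.e.\ $s$ the mollified coefficients $a_n(s,\cdot),b_n(s,\cdot)$ converge everywhere to $a(s,\cdot),b(s,\cdot)$.

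By L\'evy's theorem, $B=\int_t^\cdot((2a)^{-1/2}\sigma)(s,X_s)dW_s$ is a $d$-dimensional $\F$-Brownian motion, and $dX=b\,ds+(2a)^{1/2}dB$. Let $X^n$ solve this equation with $(a_n,b_n)$ in place of $(a,b)$. The coefficients are bounded and Lipschitz uniformly in $n$. Gronwall's lemma and dominated convergence give $\E[\sup_s|X_s^n-X_s|^2]\to0$. Since $f$ and $g$ are Lipschitz, the values of the stopping problems for $X^n$ converge to $u(t,x)$. We argue in the same way for $X'$ and pass to the limit in \textsc{Step} 1.

\Step{3} \emph{Duality.} Let $\Rc$ be the set of nondecreasing, right-continuous, $\F^W$-adapted processes $A$ on $[t,T]$ with $A_{t-}=0$ and $A_T=1$. By the theorem of Baxter and Chacon \cite{BC}, this convex set is compact for the weakest topology that makes the maps $A\mapsto\E[Y\int_{[t,T]}\psi\,dA]$ continuous, for $Y$ integrable and $\psi\in C([t,T])$. By piecewise linear interpolation in time, $A\mapsto\E\int_{[t,T]}\Psi_s\,dA_s$ is continuous for every bounded continuous process $\Psi$. In particular, for $(f,g)\in\Bc$,
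\[
J'(A;f,g) \ \coloneqq \ \E\int_{[t,T]}\Big(\int_t^sf(q,X'_q)dq+g(X'_s)\Big)dA_s
\]
is affine and continuous in $A$. It is also linear in $(f,g)$ and continuous for the sup norm.

Each $\tau'\in\Tc_{t,T}$ defines $A\in\Rc$ by $A_s=\P(\tau'\leq s\,|\,\Fc_T^W)$. This process is adapted because the increments of $W$ after $s$ are independent of $\Fc_s$. Conversely, each $A\in\Rc$ arises in this way from $\tau'=\inf\{s\geq t:A_s\geq U\}\in\Tc_{t,T}$. As $X'$ is $\F^W$-adapted, we have $J'(A;f,g)=J'(\tau';f,g)$ in both cases. Sion's minimax theorem \cite{Sion} and \textsc{Step} 2 now give
\begin{align*}
\min_{\tau'\in\Tc_{t,T}}\ \sup_{(f,g)\in\Bc}\big(J(\tau;f,g)-J'(\tau';f,g)\big) \ &= \ \sup_{(f,g)\in\Bc}\ \min_{\tau'\in\Tc_{t,T}}\big(J(\tau;f,g)-J'(\tau';f,g)\big)\\
&\leq \ \sup_{(f,g)\in\Bc}\big(u(t,x)-u'(t,x)\big) \ \leq \ C\phi(x)\,\delta.
\end{align*}
The inner supremum on the left is the left-hand side of \eqref{TV}, which is therefore proved. For Borel $f,g$ with $|f|,|g|\leq\phi$, it follows that $J(\tau;f,g)\leq u'(t,x)+C\phi(x)\delta$ for every $\tau$. Taking the supremum, and exchanging the two diffusions, we get \eqref{values}.
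\end{proof}

\section{Regularity of the extended value function}\label{S:Regularity}

We return to the mean field problem. Let $\chi(r)\coloneqq r\log(e+1/r)$, with $\chi(0)=0$.

\begin{Theorem}\label{T:main}
Suppose that \textnormal{(H$_{b,\sigma}$)} holds. There is $C=C(d,L,T)$ such that, for all $t\in[0,T]$, $x\in\R^d$ and $\mu,\nu\in\Pc_2(\R^d)$:
\begin{enumerate}[\upshape1)]
\item if $f,g$ satisfy \textnormal{(H$_{f,g}$)}, then
\[
\big|\tilde V(t,x,\mu)-\tilde V(t,x,\nu)\big| \ \leq \ CK\big(1+|x|^2\big)\big(1+\|\mu\|_2^2+\|\nu\|_2^2\big)\,\chi\big(\Wc_2(\mu,\nu)\big);
\]
\item for every $\tau\in\Tc_{t,T}$ there exists $\tau'\in\Tc_{t,T}$ such that
\[
\big\|\P_{X_\tau^{t,x,\mu}}-\P_{X_{\tau'}^{t,x,\nu}}\big\|_{\mathrm{TV}} \ \leq \ C\,\chi\big(\Wc_2(\mu,\nu)\big).
\]
\end{enumerate}
If \textnormal{(H$_{\mathrm{mix}}$)} also holds, both statements are true with $\Wc_2(\mu,\nu)$ in place of $\chi(\Wc_2(\mu,\nu))$.
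\end{Theorem}

\begin{proof}
We may assume that $r=\Wc_2(\mu,\nu)>0$. Let $b_\mu(s,y)=b(s,y,\P_{s\vee t}^{t,\mu})$, and define $\sigma_\mu,f_\mu$ and $b_\nu,\sigma_\nu,f_\nu$ likewise. By (H$_{b,\sigma}$) and \eqref{flow}, the pairs $(b_\mu,\sigma_\mu)$ and $(b_\nu,\sigma_\nu)$ satisfy \eqref{close} with $\Lambda=\Lambda(d,L)$, $\eps=Cr$ and $\ell=2\Lambda$. Thus $\delta\leq C\chi(r)$. Under (H$_{\mathrm{mix}}$), the identity
\[
\sigma_\mu\sigma_\mu^T-\sigma_\nu\sigma_\nu^T \ = \ (\sigma_\mu-\sigma_\nu)\sigma_\mu^T+\sigma_\nu(\sigma_\mu-\sigma_\nu)^T
\]
shows that we may take $\ell=Cr$, and then $\delta\leq Cr$.

Item 2) now follows from Theorem \ref{T:stability} and Remark \ref{R:translation}. For item 1), let $K'=CK(1+\|\mu\|_2^2+\|\nu\|_2^2)$. By (H$_{f,g}$) and \eqref{flow}, we have $|f_\mu|,|g|\leq K'\phi$ and $|f_\mu-f_\nu|\leq K'r\phi$. Replacing $X^{t,x,\mu}$ by $X^{t,x,\nu}$ in the problem with rewards $(f_\mu,g)$ changes its value by at most $CK'\phi(x)\delta$, by \eqref{values}. Replacing next $f_\mu$ by $f_\nu$ changes it by at most $CK'\phi(x)r$.
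\end{proof}

\noindent Item 2) also covers rewards that depend nonlinearly on the law of the stopped state.

\begin{Corollary}
Suppose that \textnormal{(H$_{b,\sigma}$)} holds. Let $\Phi$ be a function on the probability measures on $\R^d$ that is $1$-Lipschitz for $\|\cdot\|_{\mathrm{TV}}$, and let $E\subset\R^d$ be closed. Then the maps
\[
\mu\mapsto\sup_{\tau\in\Tc_{t,T}}\Phi\big(\P_{X_\tau^{t,x,\mu}}\big),\qquad \mu\mapsto\P\big(X_s^{t,x,\mu}\in E\text{ for some }s\in[t,T]\big)
\]
have modulus of continuity $C\chi$ on $\Pc_2(\R^d)$, where $C$ depends only on $d,L,T$. Under \textnormal{(H$_{\mathrm{mix}}$)} they are $C$-Lipschitz.
\end{Corollary}

\begin{proof}
For the first map, apply item 2) of Theorem \ref{T:main} to $(\mu,\nu)$ and to $(\nu,\mu)$. The second map is the case $\Phi(\varrho)=\varrho(E)$, in which it is optimal to stop on entering $E$, or at $T$ if $E$ is not reached.
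\end{proof}

\begin{Remark}
The gain of regularity is specific to the extended value function. If $f$ and $g$ also satisfy the continuity assumptions of \cite{CP}, then $V(t,\xi)=\int\tilde V(t,x,\mu)\mu(dx)$ for $\xi$ of law $\mu$, by \cite[Corollary 3.2]{CP}. Theorem \ref{T:main} controls the dependence on $\mu$ through the dynamics. The dependence through the starting point can be as rough as $g$, as $V(T,\xi)=\E[g(\xi)]$ shows.
\end{Remark}

\section{Optimality of the estimates}\label{S:Optimality}

In both propositions below $b=0$ and $f=0$. The mean $\bar\mu=\int y\,\mu(dy)$ is then constant along the flow $\P_s^{t,\mu}$. We first show that $\chi$ cannot be replaced in Theorem \ref{T:main} by any modulus of smaller order, even if the constant may depend on $g$. The example uses operators of the type introduced by Gilbarg and Serrin \cite{GS}, which change the effective dimension near a point.

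\begin{Proposition}\label{P:log}
Let $d=m\geq2$. There exists $\sigma$ satisfying \textnormal{(H$_{b,\sigma}$)} with the following property. For every positive function $\omega$ with $\omega(r)=o(r\log(1/r))$ as $r\to0$, there exist a continuous $g$ with $|g|\leq\phi$, points $x_n\to0$ and measures $\mu_n\to\delta_0$ in $\Pc_2(\R^d)$ such that
\[
\frac{\tilde V(0,x_n,\mu_n)-\tilde V(0,x_n,\delta_0)}{\omega(\Wc_2(\mu_n,\delta_0))} \ \longrightarrow \ +\infty.
\]
\end{Proposition}

\begin{proof}
We take $d=2$. For $d>2$ one adds independent Brownian coordinates on which nothing depends. For $y\neq0$ let $\Pi(y)$ be the orthogonal projection on $y^\perp$, and set
\[
\sigma(y,\mu) \ = \ I-\min\big\{|y|,|\bar\mu|,\tfrac12\big\}\,\Pi(y),\qquad\sigma(0,\mu)=I.
\]
Since $|D\Pi(y)|\leq C/|y|$, Assumption (H$_{b,\sigma}$) holds. Moreover $X^{0,x,\delta_0}=x+W$.

\Step{1} \emph{One scale.} Let $\eps\leq1/e$ and $R=\log(1/\eps)$. Define
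\[
g_\eps(y)=\min\Big\{1,\frac{\log(1/|y|)}{R}\Big\},\qquad x_\eps=(\eps^{3/4},0),\qquad\mu_\eps=\delta_{(\eps,0)}.
\]
The function $g_\eps$ is continuous and superharmonic, with $|g_\eps|\leq\phi$ and $g_\eps(x_\eps)=3/4$. The process $X=X^{0,x_\eps,\mu_\eps}$ is a time-homogeneous diffusion, which we continue beyond $T$ on an extension of the space. Let $\varsigma$ be its exit time from the annulus $D_\eps=\{\eps<|y|<\sqrt\eps\}$. As $\mathrm{tr}(\sigma\sigma^T)\geq1$, It\^o's formula for $|X|^2$ gives $\E[\varsigma]\leq\eps$.

In $D_\eps$ the generator acts on radial functions by $\psi\mapsto\frac12(\psi''+(1-\eps)^2\psi'/r)$. It annihilates $r^\gamma$ for $\gamma=2\eps-\eps^2$. Therefore, as $\eps\to0$,
\[
\P(|X_\varsigma|=\eps) \ = \ \frac{e^{-\gamma R/2}-e^{-3\gamma R/4}}{e^{-\gamma R/2}-e^{-\gamma R}} \ = \ \frac1{1+e^{-\gamma R/4}} \ = \ \frac12+\frac{\eps R}{8}\,(1+o(1)).
\]
Now $g_\eps$ equals $1$ on the inner circle and $1/2$ on the outer one, and $\P(\varsigma>T)\leq\eps/T$. For all small $\eps$ it follows that
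\begin{equation}\label{gain}
\E[g_\eps(X_{\varsigma\wedge T})]-g_\eps(x_\eps) \ \geq \ \frac{\eps R}{16}\,(1+o(1))-\frac\eps T \ \geq \ \frac{1}{20}\,\eps\log\frac1\eps.
\end{equation}

\Step{2} \emph{A single payoff.} Choose $\eps_n$, $n\geq1$, for which \eqref{gain} holds, with $\eps_{n+1}\leq\eps_n^2$ and $\omega(\eps_n)\leq4^{-n}\eps_n\log(1/\eps_n)$. Let $g=\sum_{n\geq1}2^{-n}g_{\eps_n}$, $x_n=x_{\eps_n}$ and $\mu_n=\mu_{\eps_n}$. Then $g$ is continuous and superharmonic, and $|g|\leq\phi$. Hence $\tilde V(0,\cdot,\delta_0)=g$.

On the closure of $D_{\eps_n}$, the function $g_{\eps_k}$ is constant for $k<n$, and it is a positive multiple of $g_{\eps_n}$ for $k>n$. There $g$ is thus a constant plus $c_ng_{\eps_n}$, with $c_n\geq2^{-n}$. By \eqref{gain},
\[
\tilde V(0,x_n,\mu_n)-\tilde V(0,x_n,\delta_0) \ \geq \ \frac{2^{-n}}{20}\,\eps_n\log\frac1{\eps_n} \ \geq \ \frac{2^n}{20}\,\omega(\eps_n).
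\]
Since $\Wc_2(\mu_n,\delta_0)=\eps_n$, the claim follows.
\end{proof}

\noindent We do not know whether the logarithm is needed when $d=1$. The next result shows that Theorem \ref{T:main} has no analogue for payoffs that are merely continuous in time and space. It relies on the phenomenon behind Petrovsky's criterion \cite{Petrovsky}, which we capture by mixtures of exponential martingales as in \cite{RS}.

\begin{Proposition}\label{P:time}
Let $d=m=1$ and $\sigma(\mu)=1+\min\{|\bar\mu|,1\}$, so that \textnormal{(H$_{b,\sigma}$)} and \textnormal{(H$_{\mathrm{mix}}$)} hold. For every positive function $\omega$ with $\omega(r)\to0$ as $r\to0$, there exist a continuous $g\colon[0,T]\times\R\to[0,1]$ and $\eps_n\downarrow0$ such that the extended value function with payoff $g(\tau,X_\tau)$ satisfies
\[
\frac{\tilde V(0,0,\delta_{\eps_n})-\tilde V(0,0,\delta_0)}{\omega(\eps_n)} \ \longrightarrow \ +\infty.
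\]
\end{Proposition}

\begin{proof}
For $\eps\in[0,1]$ we have $X^{0,0,\delta_\eps}=(1+\eps)W$.

\Step{1} \emph{A building block.} Let $\eps\in(0,1]$ and $\theta\in(0,T]$. We construct a continuous $h\colon[0,T]\times\R\to[0,1]$ and a stopping time $\tau\leq\theta$ such that
\begin{equation}\label{block}
h(s,W_s)\text{ is a supermartingale},\qquad h(0,0)\leq\tfrac18,\qquad\E\big[h(\tau,(1+\eps)W_\tau)\big]\geq\tfrac12.
\end{equation}
For large $z>0$, let $M=\lfloor e^{z^2/2}/8\rfloor$, take $0<t_1<\dots<t_M\leq\theta$, and set
\[
h(s,y) \ = \ \min\bigg\{1,\ \sum_{i=1}^M\exp\Big(\frac{zy}{\sqrt{t_i}}-\frac{z^2s}{2t_i}-\frac{z^2}2\Big)\bigg\}.
\]
Each term of the sum is a martingale along $W$, so the first two properties hold. Moreover $h(t_i,y)=1$ when $y\geq z\sqrt{t_i}$. Let $\tau$ be the first $t_i$ with $(1+\eps)W_{t_i}\geq z\sqrt{t_i}$, and let $\tau=t_M$ if there is none.

As the ratios $t_{i+1}/t_i$ tend to infinity, the vector $(W_{t_i}/\sqrt{t_i})_i$ converges in law to a standard Gaussian vector. The probability that such a $t_i$ exists then tends to $1-(1-p)^M$, where $p$ is the standard normal tail at $z/(1+\eps)$. Since $Mp\to\infty$ as $z\to\infty$, the third property holds if we choose first $z$ and then the ratios large enough.

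\Step{2} \emph{A single payoff.} Choose $\eps_n\downarrow0$ in $(0,1]$ with $\omega(\eps_n)\leq8^{-n}$. Suppose that $h_1,\dots,h_{n-1}$ have been defined. By dominated convergence there is $\theta_n\in(0,T]$ with
\[
\sum_{k<n}4^{-k}\,\E\Big[\sup_{s\leq\theta_n}\big|h_k(s,(1+\eps_n)W_s)-h_k(0,0)\big|\Big] \ \leq \ \frac{4^{-n}}8.
\]
Let $(h_n,\tau_n)$ be given by \textsc{Step} 1 for $(\eps_n,\theta_n)$, and put $g=\sum_{n\geq1}4^{-n}h_n$. Then $g$ is continuous and $g(s,W_s)$ is a supermartingale, so $\tilde V(0,0,\delta_0)=g(0,0)$. We stop at $\tau_n$ and treat separately the terms $k=n$, $k<n$ and $k>n$. By \eqref{block},
\[
\tilde V(0,0,\delta_{\eps_n})-g(0,0) \ \geq \ 4^{-n}\Big(\frac12-\frac18\Big)-\frac{4^{-n}}8-\sum_{k>n}\frac{4^{-k}}8 \ \geq \ \frac{4^{-n}}5 \ \geq \ \frac{2^n}5\,\omega(\eps_n).\qedhere
\]
\end{proof}

\begin{Remark}
Ellipticity cannot be dropped either. Let $d=1$, $\sigma=0$, $f=0$, and let $b(\mu)$ be the minimum of $1$ and the standard deviation of $\mu$. This drift is Lipschitz and constant along the flow. For nondecreasing $g$ we get $\tilde V(t,x,\mu)=g(x+(T-t)b(\mu))$. In the degenerate case, which \cite{CP} allows, the irregularity of $g$ can therefore pass to the measure variable.
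\end{Remark}

\end{document}
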